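# Anchored Multilayer Lookahead: a Dichotomy for Nonmonotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training and learning in games require finding a zero of a vector field that is often not monotone. Guarantees for first-order methods are usually proved under quadratic inequalities between pairs of points, such as monotonicity or cohypomonotonicity. We determine which assumptions of this form allow a number of evaluations independent of the dimension. A class of Lipschitz maps defined by any family of such inequalities allows it if and only if the class does not contain both a positive and a negative multiple of the identity. Every tractable class is solved by a variant of Multilayer Lookahead. For bi-Lipschitz classes, its cost per digit of accuracy is at most of the order of the fourth power of a lower bound valid for all randomized algorithms. We also obtain uncoupled dynamics for $P_*$ games and uniform $P$ games, with rates independent of the number of players.

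## 1 INTRODUCTION

GAN training, multi-agent learning and equilibrium networks all ask for a zero of a vector field $F:\mathbb R^d\to\mathbb R^d$ that is not a gradient. Since $d$ is large, one uses first-order methods, which only evaluate $F$, and one wants a number of evaluations that does not grow with $d$. Lipschitz continuity alone is not enough for this (Hirsch et al., 1989), so every guarantee rests on a structural assumption.

Many of these assumptions are quadratic inequalities between $\Delta x=x-y$ and $\Delta F=F(x)-F(y)$. Monotonicity, $\langle\Delta F,\Delta x\rangle\ge0$, is handled by the extragradient method (Korpelevich, 1976). For $L$-Lipschitz maps that are $\rho$-cohypomonotone, meaning $\langle\Delta F,\Delta x\rangle\ge-\rho\|\Delta F\|^2$, the admissible range was widened from $\rho<1/(8L)$ (Diakonikolas et al., 2021) to $\rho<1/(2L)$ (Lee and Kim, 2021) and to $\rho<1/L$ (Alacaoglu et al., 2024). Semimonotone and angle-bounded operators have been treated by splitting methods that take resolvents as given (Evens et al., 2023; Quan et al., 2024). Semidefinite programming can certify a given method under a given list of inequalities (Zhang et al., 2021).

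These results leave open which lists of inequalities admit *some* dimension-free method. For affine maps, the answer is governed by the region that contains the spectrum, but for nonlinear maps spectral arguments give only local convergence (Azizian et al., 2020). To our knowledge, even the following case was unresolved: $F$ is bi-Lipschitz with a large condition number, and the angle between $\Delta F$ and $\Delta x$ never exceeds $100^\circ$.

Our answer comes from the Lookahead optimizer (Zhang et al., 2019). Pethick et al. (2023) related it to the inexact proximal point method and showed that one layer of slow weights handles a range of cohypomonotone problems. Pushkin and Barba (2021) proposed to wrap Lookahead around itself, and analyzed the resulting Multilayer Lookahead for minimization. We use their recursion for another purpose. The innermost layer solves a heavily regularized problem, and every further layer removes part of the regularization.

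The existence argument behind this scheme is the classical method of continuity, which Gaponenko (1986) turned into nested iterations for monotone equations. The induction that keeps the number of inner passes constant follows the analysis of the multigrid W-cycle (Hackbusch, 1985).

We prove the following results.

1) An anchored variant of Multilayer Lookahead converges linearly, at an explicit dimension-free rate, whenever $F+\lambda I$ has a Lipschitz inverse for every $\lambda\ge0$ (Theorem 1).

2) We classify all Lipschitz classes defined by two-point quadratic inequalities as tractable or intractable (Theorem 2).

3) For every tractable bi-Lipschitz class, we determine the cost per digit up to a fourth power (Theorem 3). If the angle between $\Delta F$ and $\Delta x$ is at most $\pi-\delta$, the optimal exponent of the condition number is $\Theta(1/\delta)$.

4) We give uncoupled dynamics for two classical families of nonmonotone games with constraints (Theorem 4).

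## 2 METHOD

Let $X\subseteq\mathbb R^d$ be nonempty, closed and convex, with Euclidean projection $\Pi$ and normal cone $N(x)$. Given $F:X\to\mathbb R^d$, we seek $x^*$ with
$$0\in T(x^*),\qquad T=F+N. \tag{1}$$
For $X=\mathbb R^d$, this is the equation $F(x^*)=0$.

Lookahead keeps fast weights $x$ and slow weights $y$. After a few steps of an inner optimizer on $x$, it synchronizes them by forming $(1-\alpha)y+\alpha x$. In Multilayer Lookahead, the inner optimizer is again a Lookahead, with one layer fewer.

We keep the recursion and the synchronization, but use the synchronized point differently. It becomes the slow weights, or *anchor*, of the next layer, and it does not overwrite the fast weights. The base step starts from the anchor and evaluates $F$ at the fast weights, as in the inner loop of Pethick et al. (2023).

> **Algorithm 1: Anchored Multilayer Lookahead**
>
> **Require:** $x_0\in X$; step size $\gamma$; synchronization parameters $\alpha_1,\dots,\alpha_n$; number of rounds $R$.
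>
> $\mathrm{LA}_0(x,y)$: return $\Pi(y-\gamma F(x))$.
>
> $\mathrm{LA}_j(x,y)$, for $j\ge1$: perform twice the update $x\leftarrow\mathrm{LA}_{j-1}\big(x,\,(1-\alpha_j)y+\alpha_jx\big)$, then return $x$.
>
> **For** $r=0,\dots,R-1$: set $x_{r+1}=\mathrm{LA}_n(x_r,x_r)$.

For $n=1$ and $\alpha_1=1$, each round consists of two projected gradient steps. In general, a round makes $2^n$ evaluations and $2+4+\dots+2^n$ synchronizations. The method therefore stores $O(n)$ vectors and needs fewer than two synchronizations per evaluation, at any depth.

## 3 CONVERGENCE ANALYSIS

Let $\|\cdot\|$ be any norm in which $\Pi$ is nonexpansive. We assume that
$$\|F(x)-F(y)\|\le L\|x-y\| \tag{2}$$
and that, for all $\lambda\in[0,4L]$, $u\in T(x)$ and $v\in T(y)$,
$$\|u-v+\lambda(x-y)\|\ge m(\lambda)\|x-y\|. \tag{3}$$
Here $m:[0,4L]\to(0,\infty)$ is a 1-Lipschitz function, which we call the *margin*. Condition (3) allows $u-v$ to make an obtuse angle with $x-y$. It only keeps $u-v$ away from the nonpositive multiples of $x-y$. The rate depends on
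$$\Lambda=\int_0^{4L}\frac{d\lambda}{m(\lambda)}. \tag{4}$$

We choose the parameters by
$$\lambda_0=4L,\quad \lambda_j=\max\Big\{0,\ \lambda_{j-1}-\frac{m(\lambda_{j-1})}5\Big\},\quad \alpha_j=1-\frac{\lambda_j}{\lambda_{j-1}},\quad \gamma=\frac1{4L}, \tag{5}$$
and let $n$ be the first index with $\lambda_n=0$.

**Theorem 1.** Under (2) and (3), problem (1) has a unique solution $x^*$, and Algorithm 1 with parameters (5) satisfies
$$\|x_R-x^*\|\le4^{-R}\|x_0-x^*\|.$$
It has $n\le1+6\Lambda$ layers, and one round takes $2^n\le2e^{4\Lambda}$ evaluations of $F$.

All proofs are given in Appendix A.

Two observations are in order. First, the theorem needs no differentiability. Newton-type methods and gradient descent on $\|F\|^2$ use the Jacobian, and their usual rates depend on its smoothness.

Second, for a continuously differentiable map on $\mathbb R^d$, condition (3) can be checked pointwise. Suppose that $\|(\nabla F(x)+\lambda I)^{-1}\|\le1/m(\lambda)$ for all $x$. By Hadamard's global inverse function theorem, $F+\lambda I$ is then a diffeomorphism with a $1/m(\lambda)$-Lipschitz inverse, which gives (3).

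## 4 TRACTABILITY ANALYSIS

In this section, $X=\mathbb R^d$, the norm is Euclidean, and $x_0=0$. Fix any family, finite or infinite, of real triples $(a,b,c)$. The corresponding *quadratic class* $\mathcal F$ consists of all maps $F:\mathbb R^d\to\mathbb R^d$, in all dimensions, such that
$$a\|\Delta x\|^2+2b\langle\Delta F,\Delta x\rangle+c\|\Delta F\|^2\ge0$$
for every pair of points and every triple in the family. Its *shape* is the closed set
$$S=\{z\in\mathbb C:\ a+2b\operatorname{Re}z+c|z|^2\ge0\ \text{ for every triple}\}.$$
We assume that $S$ is bounded and contains a nonzero point. We put $L=\max_S|z|$ and $\mu=\min_S|z|$.

### 4.1 Previous Results

The set $S$ is the scaled relative graph of the class (Ryu et al., 2022). We need three known facts about it (see also Pates, 2021), which we recall with their proofs.

**(S1)** Let $F\in\mathcal F$ and $x\ne y$. Choose $z$ with $\operatorname{Re}z=\langle\Delta F,\Delta x\rangle/\|\Delta x\|^2$ and $|z|=\|\Delta F\|/\|\Delta x\|$. Then $z\in S$ by definition, and expanding the square gives $\|\Delta F+\lambda\Delta x\|=|z+\lambda|\,\|\Delta x\|$ for real $\lambda$. In particular, $\mu\|\Delta x\|\le\|\Delta F\|\le L\|\Delta x\|$.

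**(S2)** If $M$ is a real normal matrix with spectrum in $S$, then $x\mapsto M(x-x^*)$ belongs to $\mathcal F$, because $aI+b(M+M^\top)+cM^\top M\succeq0$. Together with (S1), this shows that $tI\in\mathcal F$ exactly when $t\in S$.

**(S3)** Let $K=S\cap\{\operatorname{Im}z\ge0\}$. The map $z\mapsto(\operatorname{Re}z,|z|^2)$ is a homeomorphism of the closed upper half-plane onto the convex region above a parabola. It sends $K$ to an intersection of this region with half-planes, which is convex. Segments correspond to vertical segments or to arcs of circles centered on $\mathbb R$. Thus $K$ contains the hyperbolic geodesic between any two of its points.

The speed of polynomial iterations on normal matrices with spectrum in $S$ is described by
$$E_k(S)=\inf_p\max_{z\in S}|p(z)|,\qquad g=\sup_{k\ge1}\frac1k\ln\frac1{E_k(S)}, \tag{6}$$
where $p$ ranges over real polynomials of degree at most $k$ with $p(0)=1$. The number $e^{-g}$ is the asymptotic convergence factor of $S$ (Driscoll et al., 1998; Azizian et al., 2020).

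### 4.2 The Dichotomy and the Rate

When $\mu=0$, a member of $\mathcal F$ need not have a zero. We therefore use the backward error criterion of numerical linear algebra, and call $x$ an *$\varepsilon$-solution* if
$$\|F(x)\|\le\varepsilon\big(L\|x\|+\|F(0)\|\big).$$
When $\mu>0$ and $\varepsilon\le\mu/(2L)$, this is equivalent to $\|x-x^*\|\le\varepsilon\|x^*\|$, up to a factor $O(L/\mu)$ in $\varepsilon$.

An algorithm knows the class, may be randomized, and may evaluate $F$ at arbitrary adaptively chosen points. We call $\mathcal F$ *tractable* if, for every $\varepsilon>0$, some number of evaluations independent of $d$ suffices to find an $\varepsilon$-solution of every $F\in\mathcal F$ with probability at least $1/2$.

**Theorem 2.** A quadratic class is tractable if and only if it does not contain both a positive and a negative multiple of the identity. Every tractable class is solved by Algorithm 1, applied to $F+\varepsilon LI$ or to $-F+\varepsilon LI$.

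Tractability in all dimensions is thus decided by the one-dimensional linear members of the class.

Now let $\mu>0$. Denote by $Q(\varepsilon)$ the least number of evaluations that suffices, in every dimension and for every $F\in\mathcal F$, to reach $\|x-x^*\|\le\varepsilon\|x^*\|$ with probability at least $1/2$. Define
$$\Lambda_\pm=\int_0^{4L}\frac{d\lambda}{\operatorname{dist}(\pm\lambda,S)},\qquad\Lambda_S=\min\{\Lambda_-,\Lambda_+\}.$$

**Theorem 3.** There is an absolute constant $C$ such that every tractable quadratic class with $\mu>0$ satisfies $e^{\Lambda_S}\le C(1+1/g)$ and, for $0<\varepsilon<1$,
$$\frac1g\ln\frac1\varepsilon\ \le\ Q(\varepsilon)\ \le\ 2e^{4\Lambda_S}\Big\lceil\log_4\frac1\varepsilon\Big\rceil\ \le\ 2C^4\Big(1+\frac1g\Big)^4\Big\lceil\log_4\frac1\varepsilon\Big\rceil .$$
The lower bound already holds for affine maps. The upper bound is attained by Algorithm 1.

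The spectral rate therefore governs the global complexity of nonlinear, nondifferentiable problems, up to a fixed polynomial.

### 4.3 Comparing Cohypomonotone and Angle-Bounded Classes

The class of $L$-Lipschitz, $\rho$-cohypomonotone maps contains $LI$. For $t>0$, it contains $-tI$ exactly when $1/\rho\le t\le L$. Theorem 2 thus recovers the threshold $\rho L<1$ for general vector fields.

Next, fix $\delta\in(0,\pi/2]$ and $\kappa=L/\mu$, and consider the class
$$\mu\|\Delta x\|\le\|\Delta F\|\le L\|\Delta x\|,\qquad\langle\Delta F,\Delta x\rangle\ge-\cos\delta\,\|\Delta F\|\|\Delta x\|. \tag{7}$$
It is quadratic, because $2\|\Delta F\|\|\Delta x\|=\inf_{s>0}\big(s\|\Delta x\|^2+\|\Delta F\|^2/s\big)$. Its cohypomonotonicity constant satisfies $\rho L=\kappa\cos\delta$, which can be arbitrarily large. The class is nevertheless tractable.

**Corollary 1.** For the class (7),
$$\big(\kappa^{1/\delta}/C-1\big)\ln\frac1\varepsilon\ \le\ Q(\varepsilon)\ \le\ 2(4e\kappa)^{4/\sin\delta}\Big\lceil\log_4\frac1\varepsilon\Big\rceil .$$

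Every fixed bound on the angle below $180^\circ$ thus gives a complexity polynomial in $\kappa$. At $180^\circ$, the class is intractable by Theorem 2.

## 5 APPLICATION TO GAMES

Let player $i$ choose $x_i$ in a closed convex set $X_i$, and suffer a loss $f_i(x)$ that is convex and differentiable in $x_i$. With $F_i=\nabla_{x_i}f_i$ and $X=\prod_iX_i$, the solutions of (1) are the Nash equilibria. Algorithm 1 is *uncoupled*: all players follow the same rule, and each uses only its own gradients and its own stored actions.

Write $\sigma_i=\langle\Delta F_i,\Delta x_i\rangle$. A game is monotone if $\sum_i\sigma_i\ge0$ for all pairs of profiles. We consider two other conditions:
$$\sum_i[\sigma_i]_-\le h\sum_i[\sigma_i]_+\qquad(h\ge1), \tag{8}$$
$$\max_i\sigma_i\ge\mu\|\Delta x\|_{\max}^2,\qquad\text{where }\|x\|_{\max}=\max_i\|x_i\|_2. \tag{9}$$
Condition (8) is the $P_*$ property of Kojima et al. (1991), and it reduces to monotonicity for $h=1$. Condition (9) is the uniform $P$ property, a standard criterion for uniqueness of equilibria (Facchinei and Pang, 2003; Parise and Ozdaglar, 2019).

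Both conditions hold, with suitable constants, for $F(x)=(x_1+3x_2,\ x_2+3x_3,\ x_3+3x_1)$. This map has the eigenvalues $(-1\pm3\sqrt3\,i)/2$, so gradient flow diverges on it. The general solvers we know for these classes use the Jacobian. One can also give each player a separate time scale (Fisher and Fuller, 1958; Leslie and Collins, 2003), at a cost that grows with the number of players.

**Theorem 4.**

(a) Let (8) hold, let $F$ be $L$-Lipschitz in the Euclidean norm, and let $X$ have diameter $D$. For $0<\varepsilon<1$, Algorithm 1 applied to a regularized field finds, in $O\big((17/\varepsilon)^{4\sqrt h}\ln(2/\varepsilon)\big)$ evaluations, a profile $x$ with
$$\sum_i\Big(f_i(x)-\min_{y_i\in X_i}f_i(y_i,x_{-i})\Big)\le\varepsilon LD^2 .$$

(b) Let (9) hold, let $F$ be $L$-Lipschitz in $\|\cdot\|_{\max}$, and put $\kappa=L/\mu$. Then each round of Algorithm 1 takes at most $2e^{8\sqrt\kappa}$ evaluations and shrinks the $\|\cdot\|_{\max}$-distance to the equilibrium by a factor of at least four.

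Neither bound depends on the number of players. The dependence on $\kappa$ in (b) cannot be made polynomial by a *span method*, that is, a method with $x_0=0$ whose iterates lie in the span of the previously observed values of $F$. Without constraints, such methods include extragradient, momentum methods, Lookahead and Algorithm 1.

**Claim 1.** For all large $\kappa$, there is an unconstrained quadratic game as in Theorem 4(b), with $L/\mu\le\kappa$, on which every span method needs $\kappa^{\Omega(\log\kappa)}$ evaluations to halve the $\|\cdot\|_{\max}$-distance to the equilibrium.

## 6 CONCLUSION

We have characterized the Lipschitz classes, defined by two-point quadratic inequalities, that first-order methods can solve independently of the dimension. The only obstruction is the presence of multiples of the identity of both signs. In all other cases, a nested Lookahead scheme succeeds.

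Our rates are not exact. The bounds in Theorem 3 differ by a fourth power, and on strongly monotone problems extragradient is faster than Algorithm 1. For uniform $P$ games, a gap remains between $\kappa^{\Omega(\log\kappa)}$ and $e^{O(\sqrt\kappa)}$. The classification does not cover conditions imposed only relative to a solution, such as the weak Minty condition. Its lower bounds concern general vector fields, and need not hold for subclasses with additional structure.

## References

- A. Alacaoglu, D. Kim, S. J. Wright. Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity. *ICML*, 2024.
- W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.
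- J. Diakonikolas, C. Daskalakis, M. I. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. *AISTATS*, 2021.
- T. A. Driscoll, K.-C. Toh, L. N. Trefethen. From potential theory to matrix iterations in six steps. *SIAM Review*, 1998.
- B. Evens, P. Pas, P. Latafat, P. Patrinos. Convergence of the preconditioned proximal point method and Douglas–Rachford splitting in the absence of monotonicity. arXiv preprint, 2023.
- F. Facchinei, J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.
- M. E. Fisher, A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.*, 1958.
- Yu. L. Gaponenko. The parameter-extension method for an equation of the second kind with a Lipschitz-continuous and monotonic operator. *USSR Comput. Math. Math. Phys.*, 1986.
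- W. Hackbusch. *Multi-Grid Methods and Applications*. Springer, 1985.
- M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
- M. Kojima, N. Megiddo, T. Noma, A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Springer, 1991.
- G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon*, 1976.
- S. Lee, D. Kim. Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. *NeurIPS*, 2021.
- D. S. Leslie, E. J. Collins. Convergent multiple-timescales reinforcement learning algorithms in normal form games. *Ann. Appl. Probab.*, 2003.
- A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 1992.
- F. Parise, A. Ozdaglar. A variational inequality framework for network games. *Games Econ. Behav.*, 2019.
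- R. Pates. The scaled relative graph of a linear operator. arXiv preprint, 2021.
- T. Pethick, W. Xie, V. Cevher. Stable nonconvex-nonconcave training via linear interpolation. *NeurIPS*, 2023.
- D. Pushkin, L. Barba. Multilayer Lookahead: a nested version of Lookahead. arXiv:2110.14254, 2021.
- J. Quan, B. Evens, R. Sepulchre, P. Patrinos. Scaled relative graphs for nonmonotone operators with applications in circuit theory. arXiv preprint, 2024.
- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- E. K. Ryu, R. Hannah, W. Yin. Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry. *Math. Program.*, 2022.
- M. Tsuji. *Potential Theory in Modern Function Theory*. Maruzen, 1959.
- G. Zhang, X. Bao, L. Lessard, R. Grosse. A unified analysis of first-order methods for smooth games via integral quadratic constraints. *JMLR*, 2021.
- M. R. Zhang, J. Lucas, G. Hinton, J. Ba. Lookahead optimizer: k steps forward, 1 step back. *NeurIPS*, 2019.

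## A MISSING PROOFS

### A.1 Proofs for Section 3

**Lemma 1 (Main lemma).** For every $0\le j\le n$ and $y\in\mathbb R^d$, the inclusion $0\in T(z)+\lambda_j(z-y)$ has a unique solution $z=J_j(y)$. Moreover, for every $x\in X$,
$$\|\mathrm{LA}_j(x,y)-J_j(y)\|\le\tfrac14\|x-J_j(y)\|.$$

*Proof.* Let $z,z'$ solve the inclusion for the anchors $y,y'$. Applying (3) to $\lambda_j(y-z)\in T(z)$ and $\lambda_j(y'-z')\in T(z')$ gives
$$m(\lambda_j)\|z-z'\|\le\lambda_j\|y-y'\|. \tag{10}$$
This proves uniqueness. We prove the rest by induction on $j$.

*Base.* For $j=0$, the inclusion says that $z=\Pi(y-\gamma F(z))$. By (2), the map $\mathrm{LA}_0(\cdot,y)$ is a $\frac14$-contraction of $X$. Both statements follow.

*Induction step.* Put $G(x)=J_{j-1}((1-\alpha_j)y+\alpha_jx)$. By (10) and (5), the map $G:X\to X$ has Lipschitz constant at most
$$\frac{\alpha_j\lambda_{j-1}}{m(\lambda_{j-1})}=\frac{\lambda_{j-1}-\lambda_j}{m(\lambda_{j-1})}\le\frac15 .$$
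Its fixed point $z$ satisfies $0\in T(z)+\lambda_{j-1}(1-\alpha_j)(z-y)$. Since $\lambda_{j-1}(1-\alpha_j)=\lambda_j$, the solution $J_j(y)=z$ exists.

Let $x^+$ be the result of one update inside $\mathrm{LA}_j$, started at $x$. The induction hypothesis gives $\|x^+-G(x)\|\le\frac14\|x-G(x)\|$. Hence
$$\|x^+-z\|\le\tfrac14\|x-G(x)\|+\|G(x)-z\|\le\Big(\frac14\cdot\frac65+\frac15\Big)\|x-z\|=\tfrac12\|x-z\|.$$
Two updates give the factor $\frac14$. ∎

*Proof of Theorem 1.* The index $n$ is finite because $m$ has a positive minimum. Since $\lambda_n=0$, Lemma 1 with $j=n$ gives existence, uniqueness and the rate.

For $1\le j<n$, write $m_j=m(\lambda_{j-1})$, so that $\lambda_{j-1}-\lambda_j=m_j/5$. Since $m$ is 1-Lipschitz,
$$\int_{\lambda_j}^{\lambda_{j-1}}\frac{d\lambda}{m(\lambda)}\ge\int_0^{m_j/5}\frac{ds}{m_j+s}=\ln\frac65 .$$
Therefore $(6/5)^{n-1}\le e^\Lambda$. Both counts follow from $\ln(6/5)>1/6$ and $(6/5)^4>2$. ∎

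### A.2 Proofs for Section 4

#### A.2.1 Auxiliary Lemmas

The first lemma reduces arbitrary algorithms to polynomials. Reductions of this kind are due to Nemirovsky (1992) and, for randomized algorithms on symmetric matrices, to Chewi et al. (2023). We prove the version that we need.

**Lemma 2.** Let $\Gamma\subset\mathbb C\setminus\{0\}$ be nonempty, compact and closed under conjugation, and let $0<\theta<E_k(\Gamma)$. There is a dimension $d$ with the following property. For every algorithm making at most $k$ evaluations, there is a map $F(x)=M(x-x^*)$ on $\mathbb R^d$, with $\|x^*\|=1$ and $M$ normal with spectrum in $\Gamma$, on which the output satisfies $\|x-x^*\|>\theta$ with probability at least $3/4$.

*Proof.* The integral $\int|p|^2d\nu$ is convex in $p$ and linear in the probability measure $\nu$ on $\Gamma$, and these measures form a weakly compact convex set. By the minimax theorem, some $\nu$ satisfies $\int|p|^2d\nu\ge E_k(\Gamma)^2$ for all $p$ admissible in (6). Only finitely many moments of $\nu$ matter. By Carathéodory's theorem, we may therefore take $\nu$ to consist of atoms $\zeta_1,\dots,\zeta_r$ with weights $w_1,\dots,w_r$.

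Identify $\mathbb R^d$ with $(\mathbb C^q)^r$, where $q$ will be large. Let $A$ multiply the $j$-th block by $\zeta_j$, and let $z=(\sqrt{w_j}\,e_1)_{j\le r}$. For a uniformly random real orthogonal matrix $U$, put $M=UAU^\top$ and $x^*=Uz$.

Let $x_1,\dots,x_k$ be the queries and $x_{k+1}$ the output, and write $y_t=U^\top x_t$. The answer to query $t$ is $UA(y_t-z)$. Reveal $U$ only on the subspace
$$W_t=\operatorname{span}\{y_s,\ A(y_s-z):s\le t\}.$$
Conditionally on what has been revealed and on the coins of the algorithm, $U$ is uniform among the orthogonal extensions of its restriction to $W_t$.

Consequently, $U^\top$ sends the component of $x_{t+1}$ orthogonal to $UW_t$ in a uniformly random direction of $W_t^\perp$. We generate this direction by projecting a fresh standard Gaussian vector $\xi_{t+1}$ onto $W_t^\perp$. Then $y_{t+1}\in W_t+\mathbb R\xi_{t+1}$.

Let $G_j\subseteq\mathbb C^q$ be the complex span of the $j$-th blocks of $\xi_1,\dots,\xi_{k+1}$. The subspace $G=\bigoplus_jG_j$ is invariant under $A$ and contains every $\xi_t$. By induction, $W_t\subseteq\operatorname{span}\{Az,\dots,A^tz\}+G$. Hence $z-y_{k+1}\in p(A)z+G$ for some admissible $p$, and
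$$\|x_{k+1}-x^*\|^2\ge\sum_jw_j|p(\zeta_j)|^2\operatorname{dist}(e_1,G_j)^2\ge E_k(\Gamma)^2\min_j\operatorname{dist}(e_1,G_j)^2 .$$

Each $G_j$ is a uniformly random subspace of complex dimension $k+1$, so $\mathbb E[1-\operatorname{dist}(e_1,G_j)^2]=(k+1)/q$. For large $q$, Markov's inequality and a union bound show that the right side exceeds $\theta^2$ with probability at least $3/4$. Averaging over $U$ gives a fixed map with the same property. ∎

The second lemma connects the margin with the convergence factor. It uses two classical facts. Let $\Omega$ be the component of $\hat{\mathbb C}\setminus S$ containing $\infty$, and let $\mathcal G_\Omega$ be its Green function, which exists when $S$ contains a nondegenerate continuum.

- *Bernstein–Walsh inequality* (Ransford, 1995, Theorem 5.5.7). If $\deg p\le k$ and $z\in\Omega$, then $|p(z)|\le e^{k\mathcal G_\Omega(z,\infty)}\max_S|p|$.
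- *Myrberg's formula* (Tsuji, 1959, Chapter XI). If $\varphi:\Sigma\to\Omega$ is a holomorphic universal covering, then $\mathcal G_\Omega(\varphi(w),\infty)=\sum_{\varphi(w')=\infty}\mathcal G_\Sigma(w,w')$.

**Lemma 3.** If $\Lambda_S<\infty$, then $e^{\Lambda_S}\le C(1+1/g)$ with $C=16e^{16}$.

*Proof.* Suppose first that $\operatorname{diam}K<L/2$. Pick $\zeta\in K$ with $|\zeta|=L$. One of the two real half-lines issuing from $0$ is at distance $L$ from $\zeta$, and so at distance at least $L/2$ from $S$. This gives $\Lambda_S\le8$. The statement is trivial when $\Lambda_S\le17$, so we assume $\Lambda_S>17$, and hence $\operatorname{diam}K\ge L/2$.

*Step 1: the covering.* The integral $\Lambda_\pm$ is finite exactly when $S$ misses the closed half-line $\pm[0,\infty)$. Thus $\Omega$ contains at least one of these half-lines, and in particular $0\in\Omega$. Let $\Sigma=\{|\operatorname{Im}w|<\pi/2\}$, and let $\varphi:\Sigma\to\Omega$ be the universal covering with $\varphi(0)=0$ and $\varphi'(0)>0$.

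By uniqueness, $\varphi$ commutes with conjugation. Paths from $0$ in $\hat{\mathbb R}\cap\Omega$ therefore lift to real paths. If the half-line $\pm[0,\infty]$ lies in $\Omega$, denote the endpoint of its lift by $\pm\ell_\pm$. Let $\ell$ be the smallest of the numbers $\ell_\pm$ so defined. By (S3), there are two cases.

- If $K$ meets $\mathbb R$, then $S$ is connected and $\Omega$ is simply connected. The point $\infty$ has a single preimage, which is real and has modulus $\ell$.
- Otherwise, $\Omega=\hat{\mathbb C}\setminus(K\cup\bar K)$ is doubly connected, and the circle $\hat{\mathbb R}$ generates its fundamental group. The corresponding deck transformation preserves $\mathbb R$ and its orientation, so it is a real translation. The preimages of $\infty$ are $\ell_++j(\ell_-+\ell_+)$ for $j\in\mathbb Z$.

The map $\tanh(w/2)$ sends $\Sigma$ conformally onto the unit disc. For real $w$ with $|w|\ge1$, this gives $\mathcal G_\Sigma(0,w)=\ln\coth(|w|/2)\le4e^{-|w|}$. If $\ell\ge1$, the two quoted facts yield, in both cases,
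$$g\le\mathcal G_\Omega(0,\infty)\le2\sum_{j\ge1}4e^{-j\ell}\le16e^{-\ell}. \tag{11}$$

*Step 2: a derivative bound.* We show that for real $w$ with $t=\varphi(w)$ finite, and for distinct $\zeta,\zeta'\in K$,
$$\frac{|\zeta-\zeta'|\,|\varphi'(w)|}{|t-\zeta|\,|t-\zeta'|}\le1. \tag{12}$$
By (S3) and continuity, we may move $\zeta$ and $\zeta'$ slightly along their geodesic and assume that neither is real. The left side of (12) is unchanged when one Möbius map is applied to $\varphi$, $\zeta$ and $\zeta'$. Using an automorphism of the upper half-plane, we may thus assume $\zeta=i$ and $\zeta'=i/s$ with $0<s<1$. The isolated points $w$ that are now sent to $\infty$ are covered by continuity. By (S3) and symmetry, $\varphi$ omits the two slits $\pm[i,i/s]$.

On the complement of these slits in $\hat{\mathbb C}$, the form
$$d\Psi=\frac{dz}{\sqrt{(1+z^2)(1+s^2z^2)}}$$
is holomorphic. It is real along $\hat{\mathbb R}$ and along the slits. Hence $\operatorname{Im}\Psi$, normalized to vanish on $\hat{\mathbb R}$, is single-valued and has the boundary values $\pm H$, where
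$$H=\int_0^1\frac{dy}{\sqrt{(1-y^2)(1-s^2y^2)}}\le\frac{\pi}{2(1-s)}.$$
By the maximum principle, a branch of $(1-s)\Psi\circ\varphi$ maps $\Sigma$ into itself.

The hyperbolic density of $\Sigma$ is $1/\cos(\operatorname{Im}w)$, so the Schwarz–Pick lemma bounds the derivative of this map by $1$ at real points. This is (12), because
$$(1-s)|\Psi'(t)|=\frac{|i-i/s|}{|t-i|\,|t-i/s|}.$$

*Step 3: integration.* We return to the original coordinates. For $t=\varphi(w)$ real, let $\zeta\in K$ be nearest to $t$, and write $r=|t-\zeta|=\operatorname{dist}(t,S)$. Choose $\zeta'\in K$ with $|\zeta-\zeta'|\ge L/4$. Then (12) gives $|\varphi'(w)|\le r(1+4r/L)$, and so
$$\frac1{|\varphi'(w)|}\ge\frac1{\operatorname{dist}(t,S)}-\frac4L .$$
Integrating over $t\in\pm[0,4L]$ gives $\ell_\pm\ge\Lambda_\pm-16$ whenever $\ell_\pm$ is defined. Hence $\ell\ge\Lambda_S-16>1$, and (11) yields $g\le Ce^{-\Lambda_S}$. ∎

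#### A.2.2 Proofs of the Stated Results

*Proof of Theorem 2.* Suppose that $S$ contains no negative number. The case with no positive number follows by replacing $F$ with $-F$. Let $0<\varepsilon<1$ and $\tilde F=F+\varepsilon LI$. By (S1), the map $\tilde F$ is $2L$-Lipschitz and has the positive margin $m(\lambda)=\operatorname{dist}(-\lambda-\varepsilon L,S)$.

By Theorem 1, $\tilde F$ has a zero $z$. Condition (3) at $\lambda=0$ gives $\|z\|\le\|F(0)\|/m(0)$. Therefore
$$\|F(x_R)\|\le\varepsilon L\|x_R\|+\|\tilde F(x_R)\|\le\varepsilon L\|x_R\|+\frac{2L\,4^{-R}}{m(0)}\|F(0)\|.$$
So $x_R$ is an $\varepsilon$-solution after a number of evaluations that depends only on $S$ and $\varepsilon$.

Conversely, suppose that $S$ contains $s>0$ and $-s'<0$. By (S3), it contains the circle $\Gamma$ with diameter $[-s',s]$. This circle surrounds $0$, so the maximum principle gives $E_k(\Gamma)=1$ for every $k$.

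By Lemma 2 and (S2), for every $k$ there is a dimension in which any algorithm with $k$ evaluations has $\|x-x^*\|>\frac12\|x^*\|$ with probability at least $3/4$, on some affine $F\in\mathcal F$ with spectrum in $\Gamma$. On this event,
$$\|F(x)\|\ge\min\{s,s'\}\|x-x^*\|,$$
$$L\|x\|+\|F(0)\|\le L\|x-x^*\|+2L\|x^*\|<5L\|x-x^*\|.$$
The output is then not an $\varepsilon$-solution for $\varepsilon=\min\{s,s'\}/(5L)$. ∎

*Proof of Theorem 3.* By Theorem 2 and $\mu>0$, the shape misses one of the closed half-lines, so $\Lambda_S<\infty$. By (S1), the map $F$ satisfies (3) with $\operatorname{dist}(-\lambda,S)$, and $-F$ satisfies it with $\operatorname{dist}(\lambda,S)$. Theorem 1, applied to the better of the two, gives the first upper bound. Lemma 3 gives the second.

For the lower bound, let $k=Q(\varepsilon)$. If $\varepsilon<E_k(S)$, then Lemma 2 with $\theta=\varepsilon$, together with (S2), contradicts the definition of $Q$. Hence $\varepsilon\ge E_k(S)\ge e^{-gk}$. ∎

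*Proof of Corollary 1.* The shape is $\{\mu\le|z|\le L,\ |\arg z|\le\pi-\delta\}$, so $\Lambda_+=\infty$. For all $\lambda\ge0$, we have $\operatorname{dist}(-\lambda,S)\ge\max\{\lambda,\mu\}\sin\delta$. For $\lambda\in[\mu,L]$, the point $\lambda e^{i(\pi-\delta)}$ lies in $S$, so $\operatorname{dist}(-\lambda,S)\le\lambda\delta$. Therefore
$$\frac{\ln\kappa}{\delta}\le\Lambda_S\le\frac{1+\ln(4\kappa)}{\sin\delta},$$
and Theorem 3 gives both bounds. ∎

### A.3 Proofs for Section 5

*Proof of Theorem 4.* The normal cone of $X$ is the product of the normal cones of the sets $X_i$, and each of these is monotone. Replacing $\Delta F$ by $\Delta T=u-v$, with $u\in T(x)$ and $v\in T(y)$, can therefore only increase each $\sigma_i$. Thus (8) and (9) also hold for $\sigma_i=\langle\Delta T_i,\Delta x_i\rangle$, which we use below.

(a) Let $A=\sum_i[\sigma_i]_+$, $B=\sum_i[\sigma_i]_-$ and $c=(h-1)/(h+1)$. The inequality $B\le hA$ is equivalent to $A-B\ge-c(A+B)$. By Cauchy–Schwarz, $A+B\le\|\Delta T\|\|\Delta x\|$. Hence, for $\lambda\ge0$,
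$$\|\Delta T+\lambda\Delta x\|^2\ge\|\Delta T\|^2-2c\lambda\|\Delta T\|\|\Delta x\|+\lambda^2\|\Delta x\|^2\ge(1-c^2)\lambda^2\|\Delta x\|^2\ge\frac{\lambda^2}h\|\Delta x\|^2 .$$

Put $\nu=\varepsilon L/2$ and $\tilde F(x)=F(x)+\nu(x-x_0)$. This map is $2L$-Lipschitz and has the margin $(\lambda+\nu)/\sqrt h$, so $\Lambda\le\sqrt h\ln(17/\varepsilon)$. Let $z$ solve (1) for $\tilde F$, and let $x$ be the iterate after $R=\lceil\log_4(42/\varepsilon)\rceil$ rounds. By Theorem 1, $\|x-z\|\le4^{-R}D$, and the number of evaluations is as stated.

We output $x^+=\Pi(x-\tilde F(x)/(8L))$, which is the first iterate of the next round. This step fixes $z$ and is $\frac54$-Lipschitz, so $\|x-x^+\|\le\frac94\|x-z\|$. By the optimality condition of the projection,
$$w=F(x^+)-F(x)-\nu(x-x_0)+8L(x-x^+)\in T(x^+),$$
and $\|w\|\le\nu D+21L\,4^{-R}D\le\varepsilon LD$. For every $y\in X$, convexity of the losses now gives
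$$\sum_i\big(f_i(x^+)-f_i(y_i,x^+_{-i})\big)\le\langle F(x^+),x^+-y\rangle\le\langle w,x^+-y\rangle\le\varepsilon LD^2 .$$

(b) The projection acts on each block separately, so it is nonexpansive in $\|\cdot\|_{\max}$. For $x\ne y$, let $i$ attain the maximum in (9), and put $s=\|\Delta x_i\|_2/\|\Delta x\|_{\max}\in(0,1]$. Then
$$\|\Delta T+\lambda\Delta x\|_{\max}\ge\frac{\sigma_i+\lambda\|\Delta x_i\|_2^2}{\|\Delta x_i\|_2}\ge\Big(\frac\mu s+\lambda s\Big)\|\Delta x\|_{\max}.$$
So $m(\lambda)=\min_{0<s\le1}(\mu/s+\lambda s)$ is a margin: it is positive and 1-Lipschitz. Since $m(\lambda)\ge2\sqrt{\mu\lambda}$, we have $\Lambda\le2\sqrt\kappa$, and Theorem 1 applies. ∎

*Proof of Claim 1.* Let $q\ge3$ be odd, and put $\tau=2^{-q^2}$ and $k=\lfloor\tau^{-1/2}/8\rfloor$.

*The eigenvalues.* Take the $k+1$ Chebyshev extremal points of $[\tau,1]$. By the extremal property of Chebyshev polynomials, a polynomial of degree at most $k$ with value $1$ at $0$ has, at one of these points, modulus at least
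$$\Big(\frac{1-\sqrt\tau}{1+\sqrt\tau}\Big)^k\ge1-2k\sqrt\tau\ge\frac34 .$$
Let $\Gamma$ be the set of all $q$-th roots of these points. Averaging $p(z)$ over rotations by the $q$-th roots of unity produces a polynomial in $z^q$. Hence $\max_\Gamma|p|\ge3/4$ whenever $\deg p\le k$ and $p(0)=1$. Every $\zeta\in\Gamma$ satisfies $2^{-q}\le|\zeta|\le1$ and, since $q$ is odd, $|\arg\zeta|\le\pi-\pi/q$.

*The blocks.* Let $b=2q+1$ and $\omega=e^{i(\pi-\pi/b)}$, which is a $b$-th root of unity. The derivative of $\phi\mapsto\arg(2e^{i\phi}-1)$ is at most $2$. So, as $c$ runs over $[0,2]$, the argument of $1+c\omega$ runs from $0$ to at least $\pi-2\pi/b>\pi-\pi/q$. Its modulus stays in $[2/b,3]$.

For each $\zeta\in\Gamma$, one of $\zeta,\bar\zeta$ therefore equals $s(1+c\omega)$ for some $c\in[0,2]$ and $2^{-q}/3\le s\le b/2$. Define the $b\times b$ matrix $M_\zeta$ by
$$(M_\zeta x)_l=s(x_l+cx_{l+1}),$$
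with indices modulo $b$. It has the eigenvector $v=(\omega^l)_l$ with this eigenvalue, and its norm on $\ell_\infty$ is at most $3b/2$.

*Condition (9).* If $x_l\ne0$ and $x_l(x_l+cx_{l+1})\le x_l^2/3$, then $x_{l+1}$ has the opposite sign and $|x_{l+1}|\ge|x_l|/3$. Since $b$ is odd, this cannot happen $b$ times in a row. Starting from a largest coordinate, we find an index $l$ with
$$x_l(M_\zeta x)_l\ge\frac s3\,9^{-(b-1)}\|x\|_\infty^2\ge2^{-q}9^{-b}\|x\|_\infty^2 .$$

*The game.* Let $M=\bigoplus_{\zeta\in\Gamma}M_\zeta$, and let $x^*$ equal $\operatorname{Re}v$ in every block, so that $\|x^*\|_\infty=1$. Since $M$ has a positive diagonal, $F(x)=M(x-x^*)$ is the field of a quadratic game with scalar actions, in which each loss is convex in the player's own action. It satisfies (9) with $L/\mu\le\frac{3b}2\,2^q9^b=2^{O(q)}$.

After at most $k$ evaluations, a span method has $x^*-x=p(M)x^*$ for a real polynomial $p$ with $\deg p\le k$ and $p(0)=1$. The entries of block $\zeta$ of this vector have mean square $|p(\zeta)|^2/2$. Hence $\|x-x^*\|_\infty\ge3/(4\sqrt2)>1/2$. Taking the largest odd $q$ for which the bound on $L/\mu$ is at most $\kappa$ gives $q=\Theta(\log\kappa)$ and $k=\kappa^{\Omega(\log\kappa)}$. ∎
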